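# A Short Proof of the Effect of Class-Similarity Penalties on Conformal Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Prediction (CP) turns a classifier into a set-valued predictor with prescribed coverage, and competing CP methods are compared by their average set size. Fargion, Dabah and Tirer add a penalty to the score of every label outside the group of the predicted class. Their main theorem gives the sign of the first-order effect of this penalty on the average size, and their proof differentiates the CP threshold implicitly. We give a simpler proof in which the threshold is never differentiated: after a suitable multiple of the coverage is subtracted from the size, the threshold cancels. We also show that a positivity condition, used in the original proof but absent from the statement, cannot be dropped. Finally, the same argument covers soft, model-specific penalties, a case that was left open.

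## 1 Introduction

Conformal Prediction (Vovk et al., 2005) outputs all labels whose score lies below a threshold, calibrated so that the true label is included with probability $1-\alpha$. Since the coverage is fixed, a score is judged by its *efficiency*, the average size of its prediction sets.

Fargion et al. (2026) partition the classes into groups and add $\lambda$ to the score of each label outside the predicted group. This removes out-of-group labels, but it also raises the threshold and so admits more in-group labels. Their Theorem 4.5 determines which effect dominates to first order in $\lambda$. Its proof first finds the rate at which the threshold moves, and then converts that rate into a change in size.

This paper shows that the rate is not needed. The penalty creates two thresholds for the original score, one for in-group labels and one for out-of-group labels, at distance $\lambda$ from each other. A suitable linear combination of size and coverage depends, to first order, only on this distance. Because the coverage is constant, the theorem follows.

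**Summary of contributions.**

- We prove the theorem, with the exact value of the derivative, using only monotonicity and the definition of a derivative.
- We show by example that the density of the true-label score must be assumed positive at the threshold, as the original proof tacitly does.
- From the same argument, we obtain an explicit range of beneficial $\lambda$ and an extension to model-specific penalties.

## 2 Related Work

**Class similarity in CP.** The closest work is Fargion et al. (2026), to whom the setting and the theorem are due. We keep their splitting of size and coverage into in-group and out-of-group parts. We also use a population version of the threshold bound in their Lemma 4.1. Both facts are proved here.

**Set size and quantile sensitivity.** Dhillon et al. (2024) express the expected set size through the density of candidate-label scores, whose value at the threshold is our constant $m$. Hong (2009) writes the derivative of a quantile as a conditional expectation, and Noorani et al. (2024) use such a formula with the chain rule to differentiate a smoothed size objective. That route, like the original proof, passes through the derivative of the threshold.

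**Lagrangian arguments.** Weighing size against coverage with a multiplier is the classical Neyman–Pearson idea. Sadinle et al. (2019) and Kiyani et al. (2024) use it to describe optimal prediction sets. Making a Lagrangian stationary so that the motion of a variable can be ignored is the idea behind envelope theorems (see Milgrom and Segal, 2002). We borrow both ideas but invoke none of these results.

**Summary.** We know of no earlier proof of the theorem other than the original one. Our contribution is to apply the Lagrangian cancellation to this problem, which eliminates the analysis of the threshold's derivative.

## 3 Preliminaries on Conformal Prediction

Let $(X,Y)$ take values in $\mathcal X\times[C]$, where $[C]=\{1,\dots,C\}$. Fix $\alpha\in(0,1)$, a measurable predicted class $\hat y(x)$, and a measurable real score $s(x,y)$. Any randomization of the score is regarded as part of $X$.

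Let $g(y)$ be the group of class $y$. For $\lambda\ge0$, the penalty, the penalized score and the prediction set with threshold $q_\lambda$ are

$$
d(x,y)=\mathbb I\{g(y)\ne g(\hat y(x))\},\qquad s_\lambda=s+\lambda d,\qquad \mathcal C_\lambda(x)=\{y: s_\lambda(x,y)\le q_\lambda\}.
$$

Since $\lambda\ge0$, derivatives with respect to $\lambda$ at $0$ are taken from the right.

## 4 The Effect of Class Similarity on Efficiency

We first recall the quantities that appear in the theorem.

**Definition 4.1.** For $z\in\{0,1\}$, define:

1. The in-group ($z=0$) and out-of-group ($z=1$) labels, $\mathcal Y_z(x):=\{y:d(x,y)=z\}$.
2. Their contribution to coverage, $P_z(t):=\mathbb P\big(Y\in\mathcal Y_z(X),\ s(X,Y)\le t\big)$.
3. Their contribution to size, $N_z(t):=\mathbb E\big[\,|\{y\in\mathcal Y_z(X):s(X,y)\le t\}|\,\big]$.
4. The totals $p_z:=\mathbb P(Y\in\mathcal Y_z(X))$ and $\overline n_z:=\mathbb E[|\mathcal Y_z(X)|]$.
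5. The normalized functions $F_z:=P_z/p_z$ and $\tilde F_z:=N_z/\overline n_z$.

Here $F_z$ and $\tilde F_z$ are exactly the conditional CDF and the size-biased quasi-CDF of Fargion et al. Their assumptions are as follows.

**Assumption 1.** For all small $\lambda\ge0$, the threshold satisfies $\mathbb P(s_\lambda(X,Y)\le q_\lambda)=1-\alpha$.

**Assumption 2.** Each $F_z$ is absolutely continuous, with a well-defined derivative $f_z$.

**Assumption 3.** Each $\tilde F_z$ is absolutely continuous, with a well-defined derivative $\tilde f_z$.

From Assumptions 2 and 3 we use only the existence of the four derivatives at $q_0$, where the theorem evaluates them. Write

$$
c_z:=P_z'(q_0)=p_zf_z(q_0),\qquad m_z:=N_z'(q_0)=\overline n_z\tilde f_z(q_0),
$$

and set $c:=c_0+c_1$ and $m:=m_0+m_1$.

The number $c$ is the density of $s(X,Y)$ at $q_0$. The original proof (Fargion et al., 2026, Appendix A.4) divides by $c$ and invokes its positivity in the last line. We state this condition explicitly, because the theorem is false without it (Proposition 4.3). Proofs are collected in Appendix A.

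**Theorem 4.2** (Fargion et al., 2026, Theorem 4.5). *Let Assumptions 1–3 hold, with $c>0$. Put $a:=\tilde f_0(q_0)f_1(q_0)$, $b:=\tilde f_1(q_0)f_0(q_0)$, and*

$$
D:=a\,p_1\overline n_0-b\,p_0\overline n_1=m_0c_1-m_1c_0 .
$$

*Then the following derivative exists, and*

$$
\frac{\mathrm d}{\mathrm d\lambda}\mathbb E[|\mathcal C_\lambda(X)|]\Big|_{\lambda=0}=\frac Dc .
$$

*In particular, its sign equals $\operatorname{sign}(a\,p_1\overline n_0-b\,p_0\overline n_1)$.*

**Discussion.** The proof rests on one observation. The two functions

$$
H_z:=c\,N_z-m\,P_z \tag{1}
$$

have opposite slopes $D$ and $-D$ at $q_0$. They are evaluated at $q_\lambda$ and $q_\lambda-\lambda$, so to first order their sum changes by $D\lambda$, wherever these two points lie around $q_0$.

After splitting size and coverage into two parts, the original proof takes four further steps:

1. It treats $q_\lambda$ as differentiable in $\lambda$. This needs a separate justification, since the standard implicit function theorem requires continuous densities, which are not assumed.
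2. It computes both partial derivatives of the penalized CDF and solves for $\mathrm dq_\lambda/\mathrm d\lambda$.
3. It differentiates the size by the chain rule.
4. It substitutes one formula into the other and combines the fractions.

We replace these steps by the bound $q_\lambda-\lambda\le q_0\le q_\lambda$ and a single linearization. The linearization yields the existence and the value of the derivative together.

**The positivity condition cannot be dropped.** If $c=0$, then $D=0$, but the size can still move in either direction.

**Proposition 4.3.** *There are problems satisfying Assumptions 1–3, with smooth $F_z$ and $\tilde F_z$ and a unique threshold $q_\lambda$, in which $a=b=0$ and the derivative of $\mathbb E[|\mathcal C_\lambda(X)|]$ at $0$ is nonzero. Both signs occur.*

**An explicit range of $\lambda$.** Theorem 4.2 is local. Since its proof makes only one approximation, the error is easy to bound.

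**Corollary 4.4.** *In the setting of Theorem 4.2, let $r,K>0$. Suppose that Assumption 1 holds for $0\le\lambda\le r$, and that $H_0$ and $H_1$ have $K$-Lipschitz derivatives on $[q_0-r,q_0+r]$. Then, for $0\le\lambda\le r$,*

$$
\Big|\,\mathbb E[|\mathcal C_\lambda(X)|]-\mathbb E[|\mathcal C_0(X)|]-\frac{D\lambda}{c}\Big|\le\frac{K\lambda^2}{2c}.
$$

*If $D<0$, every $\lambda$ with $0<\lambda<\min\{r,\,2|D|/K\}$ strictly reduces the average size.*

## 5 Extension to Model-Specific Penalties

Fargion et al. also propose the soft penalty $d(x,y)=1-M_{y,\hat y(x)}$, where $M$ is a fixed $C\times C$ similarity matrix computed from the model. They leave the extension of their theorem to this penalty for future work. Although its values are arbitrary real numbers, there are at most $C^2$ of them, and our argument applies to any finite set of values.

Let $d$ now be any measurable penalty with values in a finite set $Z\subset\mathbb R$. Define $s_\lambda$ and $\mathcal C_\lambda$ as before, and define $\mathcal Y_z$, $P_z$ and $N_z$ for every $z\in Z$ as in Definition 4.1.

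**Theorem 5.1.** *Let Assumption 1 hold. Suppose that $c_z:=P_z'(q_0)$ and $m_z:=N_z'(q_0)$ exist for all $z\in Z$, and that $c:=\sum_zc_z>0$. Then*

$$
\frac{\mathrm d}{\mathrm d\lambda}\mathbb E[|\mathcal C_\lambda(X)|]\Big|_{\lambda=0}
=\frac1c\sum_{z<z'}(z'-z)\,(m_zc_{z'}-m_{z'}c_z). \tag{2}
$$

**Discussion.** The function $N_z-P_z$ is the expected number of incorrect labels with penalty $z$ and score at most $t$. It is nondecreasing, as is $P_z$, so $0\le c_z\le m_z$. Values of $z$ with $m_z=0$ therefore contribute nothing to (2).

For the other values, put $\rho_z:=c_z/m_z$. This is the fraction of correct labels among those with penalty $z$ and score at the threshold. Each summand in (2) then equals

$$
(z'-z)\,m_zm_{z'}\,(\rho_{z'}-\rho_z).
$$

Hence a small penalty strictly improves efficiency whenever $\rho_z$ is nonincreasing in $z$ and not constant. In words, it suffices that borderline labels with a larger penalty are less often correct.

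**Remark.** RAPS (Angelopoulos et al., 2021) adds to the APS score (Romano et al., 2020) a multiple of a function of the label's rank. This function takes finitely many values. Under its hypotheses, Theorem 5.1 therefore also gives the first-order effect of the RAPS regularizer.

## 6 Conclusion

Subtracting a suitable multiple of the coverage from the set size removes the threshold from the first-order analysis. This gives a short proof of the theorem of Fargion, Dabah and Tirer, together with an error bound and an extension to soft penalties. As in the original theorem, the threshold is a population quantile, and the effect of a finite calibration set is not addressed.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.2

A label $y\in\mathcal Y_z(x)$ lies in $\mathcal C_\lambda(x)$ exactly when $s(x,y)\le q_\lambda-\lambda z$. Hence, for small $\lambda\ge0$,

$$
\mathbb E[|\mathcal C_\lambda(X)|]=N_0(q_\lambda)+N_1(q_\lambda-\lambda),\qquad 1-\alpha=P_0(q_\lambda)+P_1(q_\lambda-\lambda). \tag{3}
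$$

By monotonicity, $P:=P_0+P_1$ satisfies $P(q_\lambda-\lambda)\le 1-\alpha=P(q_0)\le P(q_\lambda)$. Since $P$ is nondecreasing and $P'(q_0)=c>0$, this forces $q_\lambda-\lambda\le q_0\le q_\lambda$. Both thresholds in (3) are thus within $\lambda$ of $q_0$.

The functions $H_z=cN_z-mP_z$ have slopes $H_0'(q_0)=cm_0-mc_0=D$ and $H_1'(q_0)=cm_1-mc_1=-D$. By (3) and the definition of the derivative,

$$
\begin{aligned}
c\,\mathbb E[|\mathcal C_\lambda(X)|]-m(1-\alpha)
&=H_0(q_\lambda)+H_1(q_\lambda-\lambda)\\
&=H_0(q_0)+H_1(q_0)+D(q_\lambda-q_0)-D(q_\lambda-\lambda-q_0)+o(\lambda)\\
&=H_0(q_0)+H_1(q_0)+D\lambda+o(\lambda).
\end{aligned} \tag{4}
$$

So $\mathbb E[|\mathcal C_\lambda(X)|]$ has derivative $D/c$ at $\lambda=0$. ∎

### A.2 Proof of Proposition 4.3

Let $X$ have density $\psi(x)=x^2e^{-x^2/2}/\sqrt{2\pi}$. Its CDF $\Psi$ is smooth and strictly increasing, and $\Psi(t)+\Psi(-t)=1$. Take $C=3$, $\alpha=1/2$ and $\hat y\equiv1$. Let $Y$ be uniform on $\{1,2\}$ and independent of $X$, and set

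$$
s(x,1)=s(x,2)=x,\qquad s(x,3)=x+1 .
$$

Use either the partition $\{1\},\{2,3\}$ or the partition $\{1,3\},\{2\}$. In both cases $p_0=p_1=1/2$ and $F_0=F_1=\Psi$. Each $\tilde F_z(t)$ equals either $\Psi(t)$ or $(\Psi(t)+\Psi(t-1))/2$.

The coverage equation is $\Psi(q_\lambda)+\Psi(q_\lambda-\lambda)=1$, whose unique solution is $q_\lambda=\lambda/2$. Thus Assumptions 1–3 hold. Moreover, $a=b=0$ because $f_z(q_0)=\psi(0)=0$.

Labels 1 and 2 together contribute exactly $1$ to the average size. The average size is therefore $1+\Psi(-1-\lambda/2)$ for the first partition and $1+\Psi(-1+\lambda/2)$ for the second. The derivatives at $0$ are $-\psi(1)/2<0$ and $\psi(1)/2>0$, respectively. ∎

### A.3 Proof of Corollary 4.4

As in Appendix A.1, $u:=q_\lambda-q_0$ lies in $[0,\lambda]$. By the Lipschitz condition, the $o(\lambda)$ term in (4) has absolute value at most

$$
\frac K2u^2+\frac K2(\lambda-u)^2\le\frac K2\lambda^2 .
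$$

Dividing by $c$ gives the bound. If $D<0$ and $0<\lambda<2|D|/K$, then $D\lambda+K\lambda^2/2<0$, which gives the last claim. ∎

### A.4 Proof of Theorem 5.1

Put $B:=\max_{z\in Z}|z|$, $m:=\sum_zm_z$ and $P:=\sum_zP_z$. As in (3),

$$
\mathbb E[|\mathcal C_\lambda(X)|]=\sum_zN_z(q_\lambda-\lambda z),\qquad 1-\alpha=\sum_zP_z(q_\lambda-\lambda z).
$$

Monotonicity gives $P(q_\lambda-B\lambda)\le P(q_0)\le P(q_\lambda+B\lambda)$. Since $P'(q_0)=c>0$, it follows that $|q_\lambda-q_0|\le B\lambda$. Every point $q_\lambda-\lambda z$ is thus within $2B\lambda$ of $q_0$.

Define $H_z$ by (1). The slopes $h_z:=H_z'(q_0)=cm_z-mc_z$ sum to $cm-mc=0$, so

$$
\begin{aligned}
c\,\mathbb E[|\mathcal C_\lambda(X)|]-m(1-\alpha)
&=\sum_zH_z(q_0)+\sum_zh_z\,(q_\lambda-q_0-\lambda z)+o(\lambda)\\
&=\sum_zH_z(q_0)-\lambda\sum_zzh_z+o(\lambda).
\end{aligned}
$$

Finally,

$$
-\sum_zzh_z=m\sum_{z'}z'c_{z'}-c\sum_zzm_z=\sum_{z,z'}(z'-z)\,m_zc_{z'} .
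$$

Pairing the term $(z,z')$ with the term $(z',z)$ and dividing by $c$ gives (2). ∎
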